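# Optimal Uniform-PAC Guarantees for Constrained MDPs That May Be Infeasible

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online constrained Markov decision processes (CMDPs) without the promise that the constraints can be met. On a feasible instance we ask for the usual guarantee. On an infeasible one, the learner should approach the best policy for a minimal relaxation of the thresholds. We determine the optimal uniform probably approximately correct (Uniform-PAC) bounds for this problem.

Dropping the promise raises the number of $\varepsilon$-mistakes from order $\varepsilon^{-2}$ to at least $\varepsilon^{-3}$. With two or more constraints, the relaxation selected by the standard regularized Lagrange function costs $\varepsilon^{-5}$, and no norm penalty does better. We construct another minimal relaxation, arbitrarily close to that one, which costs $\varepsilon^{-3}$ for any number of constraints. For a fixed number of constraints, the leading terms of our upper and lower bounds match in states, actions and horizon, up to logarithms.

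## 1 Introduction

In an online CMDP, an agent explores an unknown environment to maximize a return while keeping $N$ other expected returns above given thresholds (Efroni et al., 2020). Kitamura et al. (2024) brought the Uniform-PAC criterion of Dann et al. (2017) to this problem. It requires, for all $\varepsilon$ at once, that only polynomially many episodes have optimality gap or constraint violation above $\varepsilon$. Their algorithm follows the saddle point of a regularized Lagrange function while the regularization vanishes, and their stated bound is $\widetilde O(\varepsilon^{-7})$.

That work and its successors assume that a feasible policy exists (Appendix A). Whoever chooses the thresholds usually cannot check this, because feasibility depends on the unknown transitions. The regularized Lagrange function itself does not need the assumption. On an infeasible instance, its solution lowers the thresholds by the shortest possible vector and then maximizes the return (Lemma 2.2). It therefore specifies a sensible target for *every* CMDP, which suggests the following question.

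> *Can this target be learned with a Uniform-PAC guarantee, and what does it cost to drop the promise of feasibility?*

We answer it with an algorithm called **U**niform-PAC **Opt**imistic **S**couting and **R**epair (`UOpt-SR`) and with matching lower bounds. We call a minimal relaxation of the thresholds a *repair*. There are four findings.

1. **The exponent rises from 2 to at least 3, whichever repair is used.** For an accuracy fixed in advance, exponent 2 remains attainable. Uniformity in $\varepsilon$ thus has a polynomial price in a tabular problem.
2. **The repair chosen by the regularized Lagrange function has exponent exactly 5 when $N\ge2$.** No repair that minimizes a norm does better. For the $\ell_1$ and $\ell_\infty$ norms, no Uniform-PAC algorithm exists.
3. **An arbitrarily small change to that repair gives exponent 3 for every $N$.** The main ingredient is a way to select a Pareto-optimal point of a convex set that is Lipschitz in the set, up to logarithms.
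4. **Feasible instances also pay.** A learner with the optimal rate on infeasible instances needs about $b_{\rm gap}^{-3}$ violating episodes on some instance with Slater gap $b_{\rm gap}$. `UOpt-SR` matches this without knowing the gap.

The extra cost has a simple source. A policy with a poor return may be slightly better on a constraint. A learner that meets its thresholds can ignore such a policy. A learner that misses them must keep testing it, and every test costs return.

**Table 1.** Leading terms for $X$ states, $A$ actions, horizon $H$ and $K$ episodes. Logarithms are omitted, and $N$ and the repair rule are fixed. "Tight" means that we prove both bounds.

| Setting | Uniform-PAC | Regret | Source |
|---|---|---|---|
| Slater condition promised | $b_{\rm gap}^{-7}X^{7/2}A^2H^{25}\varepsilon^{-7}$ | order $K^{6/7}$ | Kitamura et al. (2024) |
| Feasibility promised | $X^2AH^3\varepsilon^{-2}$ | order $K^{1/2}$ | Remark 4.3 |
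| No promise; $N=1$, or smoothed repair | $XAH^4\varepsilon^{-3}$ | $(XAH^4)^{1/3}K^{2/3}$ | Section 4, tight |
| No promise; least squares, $N\ge2$ | $XAH^6\varepsilon^{-5}$ | $(XAH^6)^{1/5}K^{4/5}$ | Section 4, tight |
| No promise; $\ell_1$ or $\ell_\infty$, $N\ge2$ | impossible | $HK$ | Section 4, tight |

The closest earlier results are $K^{2/3}$ regret bounds for lexicographic bandits (Hüyük and Tekin, 2019) and for bandits with a cost subsidy (Sinha et al., 2021). Appendix A compares them with ours.

## 2 Preliminary

Inequalities, minima and positive parts $(\cdot)_+$ of vectors are taken coordinatewise. We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The all-ones vector is $\mathbf 1$, and $\operatorname{Proj}_{\mathcal T}$ is the Euclidean projection onto $\mathcal T$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors.

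**Constrained Markov Decision Processes.** A CMDP has $X$ states, $A$ actions, horizon $H$, an initial state $x_1$ and transition kernels $P_h(\cdot\mid x,a)$. It has rewards $r^n_h(x,a)\in[0,1]$ for $n=0,\dots,N$, where $N\ge1$, and thresholds $b\in[0,H]^N$. Let $\Pi$ be the set of randomized Markov policies. Let $J^n(\pi)$ be the expected total of $r^n$ under $\pi$, and put $J=(J^1,\dots,J^N)$. The goal is to maximize $J^0(\pi)$ subject to $J(\pi)\ge b$. The *signed* Slater gap is
$$b_{\rm gap}=\max_{\pi\in\Pi}\min_{n\in[N]}\big(J^n(\pi)-b^n\big).$$
It is negative exactly when the CMDP is infeasible. We assume nothing about it.

**Regularized Lagrange Function.** Let $\mathcal H(\pi)=\mathbb E_\pi[-\sum_h\ln\pi_h(a_h\mid x_h)]\in[0,H\ln A]$. Following Ding et al. (2023), Kitamura et al. (2024) use
$$L_\tau(\pi,\lambda)=J^0(\pi)+\tau\mathcal H(\pi)+\langle\lambda,J(\pi)-b\rangle+\tfrac\tau2\|\lambda\|_2^2 .$$
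For $\tau>0$, let $\pi^\star_\tau$ maximize $\min_{\lambda\ge0}L_\tau(\pi,\lambda)$.

### 2.1 Learning Problem Setup

The learner knows the rewards and thresholds, but not $P$. In episode $k$ it chooses $\pi^k\in\Pi$ and observes one trajectory.

For a nonempty polytope $\mathcal C\subset[0,H]^N$, define its *threshold set*
$$\mathcal T(\mathcal C)=\{v\in\mathbb R^N:\ v\le b,\ \text{and }v\le c\text{ for some }c\in\mathcal C\}.$$
This is a polyhedron containing $0$. The threshold set of a CMDP is $\mathcal T=\mathcal T(\{J(\pi):\pi\in\Pi\})$. It consists of the relaxed thresholds that some policy meets.

**Definition 2.1 (Repair).** A *repair* of $\mathcal T$ is a maximal element: a point $v\in\mathcal T$ such that no other $v'\in\mathcal T$ has $v'\ge v$. A *repair rule* $R$ assigns a repair to every threshold set. It is a *norm rule* if $R(\mathcal T)$ always minimizes $\psi(b-v)$ over $v\in\mathcal T$, for a fixed norm $\psi$ that is nondecreasing on $\mathbb R^N_+$.

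Maximality means that no threshold is lowered needlessly. Lowering all thresholds by a common amount, for example, also weakens constraints that conflict with nothing.

Every repair has the form $\min\{b,c\}$ with $c\in\mathcal C$, so it lies in $[0,H]^N$. A feasible CMDP has $b$ as its only repair. When $N=1$, the only repair is $b\wedge\max_\pi J^1(\pi)$.

Given a rule $R$, we set
$$b_R=R(\mathcal T),\qquad J^\star_R=\max\{J^0(\pi):J(\pi)\ge b_R\}.$$
The *least-squares rule* is $\mathrm{LS}(\mathcal T)=\operatorname{Proj}_{\mathcal T}(b)$. Its output is maximal, since a larger point of $\mathcal T$ would be closer to $b$. This is the rule built into $L_\tau$.

**Lemma 2.2.** For every CMDP and every $\tau>0$,
$$J^\star_{\rm LS}-J^0(\pi^\star_\tau)\le\tau H\ln A,\qquad b_{\rm LS}-J(\pi^\star_\tau)\le\sqrt{2\tau H(1+\tau\ln A)}\,\mathbf 1 .$$

This is the standard behavior of a quadratic penalty. Appendix B gives the proof.

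### 2.2 Performance Measure

Errors are measured against the repaired problem:
$$\Delta^k_{\rm opt}=J^\star_R-J^0(\pi^k),\qquad \Delta^k_{\rm vio}=\max_{n\in[N]}\big(b_R^n-J^n(\pi^k)\big).$$
On feasible instances these are the errors used by Kitamura et al. (2024). Let $\mathcal N^\varepsilon$ be the number of episodes $k\in\mathbb N$ with $\Delta^k_{\rm opt}\vee\Delta^k_{\rm vio}>\varepsilon$.

**Definition 2.3 (Uniform-PAC).** An algorithm is Uniform-PAC for $R$ and $\delta$, with bound $F$, if on every CMDP
$$\mathbb P\big(\mathcal N^\varepsilon\le F(\varepsilon)\text{ for all }\varepsilon\in(0,1]\big)\ge1-\delta .$$
Here $F$ is bounded by a polynomial in $1/\varepsilon$, $X$, $A$, $H$, $N$ and $\ln(1/\delta)$.

Such a bound implies that both errors have nonpositive limit superior. It also controls the *strong* regret, in which errors cannot cancel:
$$\sum_{k\le K}\big(\Delta^k_{\rm opt}\vee\Delta^k_{\rm vio}\big)_+\le\int_0^H(K\wedge\mathcal N^\varepsilon)\,d\varepsilon. \tag{1}$$
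Our lower bounds hold even for the smaller *weak* regret
$$\mathrm{Reg}^K=\max\Big\{\sum_{k\le K}\Delta^k_{\rm opt},\ \sum_{k\le K}\Delta^k_{\rm vio}\Big\}.$$

## 3 The UOpt-SR Algorithm

`UOpt-SR` has three components: (i) a repair rule that is stable under estimation error, (ii) a trimmed model with a single measure of uncertainty, and (iii) a small amount of scouting mixed into each policy. Algorithm 1 gives the pseudocode.

**Stable Repair.** Two threshold sets are *$\xi$-close* if $\mathcal T-\xi\mathbf 1\subset\mathcal T'$ and $\mathcal T'-\xi\mathbf 1\subset\mathcal T$. An increasing bijection $\omega$ of $\mathbb R_+$ is a *modulus* of $R$ if $\|R(\mathcal T)-R(\mathcal T')\|_\infty\le\omega(\xi)$ for all $\xi$-close pairs. When $N=1$, the unique rule has modulus $\omega(\xi)=\xi$. Projection in higher dimensions has the classical square-root modulus (Daniel, 1974).

**Lemma 3.1.** The least-squares rule has modulus $\omega(\xi)=\sqrt{2NH\xi}$.

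This square root causes the exponent 5. To remove it, we start slightly above $b$ and walk toward $\mathcal T$. Each step goes halfway to an averaged projection, and the averaging radius shrinks with the remaining distance.

Fix $\theta\in(0,1]$. Let $D=\|b-\mathrm{LS}(\mathcal T)\|_2$, and let $G$ be a standard Gaussian vector in $\mathbb R^N$. Define
$$z_1=b+\frac{\theta D}{3\sqrt N}\mathbf 1,\qquad \sigma_j=\frac{\theta D}{6N\,2^jj^2},\qquad z_{j+1}=\tfrac12z_j+\tfrac12\,\mathbb E\operatorname{Proj}_{\mathcal T}(z_j+\sigma_jG). \tag{2}$$
The *smoothed rule* is $R_\theta(\mathcal T)=\lim_jz_j$.

**Theorem 3.2.** The limit exists and has the following properties.

1. $R_\theta(\mathcal T)$ is a repair of $\mathcal T$.
2. $\|R_\theta(\mathcal T)-\mathrm{LS}(\mathcal T)\|_2\le\theta\,\|b-\mathrm{LS}(\mathcal T)\|_2$.
3. $R_\theta$ has modulus $\omega(\xi)=120\,\theta^{-1}N^{3/2}\,\xi\ln^3(e^3+H/\xi)$.

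Appendix C gives the proof. A single averaging step would be stable, but its output need not be maximal. The walk returns to the boundary and keeps the normal vector strictly positive, which forces maximality.

**Trimmed Model.** Let $t^k_h(x,a)$ count the visits to $(x,a)$ at step $h$ before episode $k$. Let $\widehat P^k$ be the empirical kernel, set to zero at unvisited pairs. With $\ell(t)=\ln(8X^2AH(t+1)^2/\delta)$, define
$$u^k_h(x,a)=1\wedge\frac{\ell(t^k_h(x,a))}{t^k_h(x,a)},\qquad \check P^k_h(y\mid x,a)=\big(\widehat P^k_h(y\mid x,a)-2Hu^k_h(x,a)\big)_+, \tag{3}$$
where $u^k_h=1$ at unvisited pairs. The kernel $\check P^k$ is substochastic, and its missing mass ends the episode.

Let $\check w^{k,\pi}_h(x,a)$ be the occupancy measure of $\pi$ under $\check P^k$. Taking inner products over $(h,x,a)$, put
$$\check J^{k,n}(\pi)=\langle\check w^{k,\pi},r^n\rangle,\qquad U^k(\pi)=\langle\check w^{k,\pi},u^k\rangle,\qquad \phi_d(U)=3H\sqrt{dU}+7XH^2U. \tag{4}$$
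Let $\check{\mathcal T}^k$ and $\check b^k_{\rm gap}$ be the threshold set and the signed gap computed from $\check J^k$.

**Diluted Scouting.** Locating the repair requires data from policies with poor return. Playing them outright would cause infinitely many large mistakes. We instead give them a weight proportional to the current uncertainty about the repair. Scouting is switched off whenever the data certify feasibility.

> **Algorithm 1: UOpt-SR**
>
> **Input:** $\delta\in(0,1)$ and a repair rule $R$ with modulus $\omega$.
>
> For $k=1,2,\dots$:
>
> 1. **Scout.** Choose $\pi_{\rm sc}\in\arg\max_\pi U^k(\pi)$, and set $\xi_k=\phi_{N\wedge X}(U^k(\pi_{\rm sc}))$.
> 2. **Repair.** Set $\mu_k=0$ if $\check b^k_{\rm gap}\ge\xi_k$, and $\mu_k=H\wedge\omega(\xi_k)$ otherwise. Set $b_k=R(\check{\mathcal T}^k)-\mu_k\mathbf 1$.
> 3. **Plan.** Let $\pi_{\rm pl}$ maximize $\check J^{k,0}(\pi)+\phi_X(U^k(\pi))$ subject to $\check J^{k,n}(\pi)+\phi_X(U^k(\pi))\ge b_k^n$ for all $n\in[N]$. If no policy qualifies, take $\pi_{\rm pl}=\pi_{\rm sc}$.
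> 4. **Mix.** Set $\rho_k=\mu_k/(2H)$ and $\check w=(1-\rho_k)\check w^{k,\pi_{\rm pl}}+\rho_k\check w^{k,\pi_{\rm sc}}$.
> 5. **Play** $\pi^k_h(a\mid x)\propto\check w_h(x,a)$, using the uniform distribution where these weights all vanish.

Step 1 is dynamic programming, and Step 3 is a convex program over occupancy measures. The played policy is Markov.

## 4 Uniform-PAC Analysis

### 4.1 Upper Bounds

**Theorem 4.1.** Let $R$ have modulus $\omega$, and put $\xi_\varepsilon=\omega^{-1}(\varepsilon/6)\vee(b_{\rm gap}/2)$. On every CMDP, with probability at least $1-\delta$, `UOpt-SR` satisfies for all $\varepsilon\in(0,1]$
$$\mathcal N^\varepsilon=\widetilde O\Bigg(\underbrace{\frac{X^2AH^3}{\varepsilon^2}}_{\rm(i)}+\underbrace{\frac{H}{H\wedge\omega(\xi_\varepsilon)}}_{\rm(ii)}\cdot\underbrace{\Big(\frac{(N\wedge X)XAH^3}{\xi_\varepsilon^2}+\frac{X^2AH^3}{\xi_\varepsilon}\Big)}_{\rm(iii)}\Bigg).$$

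Appendix D gives the proof. Term (i) is the cost of learning with known thresholds. Term (iii) is the number of scouting trajectories needed to locate the repair or to certify feasibility. Factor (ii) is the delay caused by dilution.

**Corollary 4.2.** Put $\varepsilon_1=\varepsilon\vee b_{\rm gap}$ and $\varepsilon_2=\varepsilon\vee\sqrt{H(b_{\rm gap})_+}$. For the smoothed rule, the bound is
$$\mathcal N^\varepsilon=\widetilde O\Big(\frac{N^4}{\theta^2}\Big(\frac{XAH^4}{\varepsilon_1^3}+\frac{X^2AH^4}{\varepsilon^2}\Big)\Big).$$
For the least-squares rule, it is
$$\mathcal N^\varepsilon=\widetilde O\Big(\frac{N^3XAH^6}{\varepsilon_2^5}+\frac{NX^2AH^5}{\varepsilon_2^3}+\frac{X^2AH^3}{\varepsilon^2}\Big).$$
For fixed $N,\theta$ and large $K$, the strong regrets are $\widetilde O((XAH^4)^{1/3}K^{2/3})$ and $\widetilde O((XAH^6)^{1/5}K^{4/5})$, respectively.

Since $\varepsilon_1,\varepsilon_2\ge\varepsilon$, both are Uniform-PAC bounds. When $N=1$, all rules coincide and the first bound applies with $\theta=1$. On an instance with $b_{\rm gap}>0$, both bounds grow only as $\widetilde O(\varepsilon^{-2})$.

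**Remark 4.3.** Two variants have exponent 2.

- If feasibility is promised, setting $\mu_k=0$ and $b_k=b$ leaves only term (i).
- If $\varepsilon$ is fixed in advance, setting $\rho_k=\frac12\mathbb 1\{\mu_k>\varepsilon/6\}$ removes factor (ii) for that $\varepsilon$. With the smoothed rule and fixed $N,\theta$, this gives $\mathcal N^\varepsilon=\widetilde O(X^2AH^3\varepsilon^{-2})$.

### 4.2 Lower Bounds

In this subsection, $X\ge6$, $A\ge2$ and $H\ge3\log_2(2X)$. The symbol $c$ denotes a positive absolute constant, and $c_\psi$ a positive constant depending only on the norm $\psi$ on $\mathbb R^N$.

**Theorem 4.4.** For all sufficiently large $K$ and every algorithm, there is a CMDP on which, with probability at least $3/8$,
$$\mathrm{Reg}^K\ge\begin{cases}c\,(XAH^4)^{1/3}K^{2/3}&\text{(a) for any repair rule and any }N\ge1,\\ c_\psi(XAH^6)^{1/5}K^{4/5}&\text{(b) for any norm rule with }N\ge2,\\ c_\psi HK&\text{(c) for any $\ell_1$ or $\ell_\infty$ norm rule with }N\ge2.\end{cases}$$
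Consequently, when $\delta\le1/3$, every Uniform-PAC bound satisfies
$$\limsup_{\varepsilon\to0}\varepsilon^3F(\varepsilon)\ge c\,XAH^4\ \text{ in case (a)},\qquad \limsup_{\varepsilon\to0}\varepsilon^5F(\varepsilon)\ge c_\psi XAH^6\ \text{ in case (b)}.$$
In case (c), no Uniform-PAC bound exists.

The hard instances have $b_{\rm gap}$ negative and bounded away from zero. Allowing $F$ to depend on $1/|b_{\rm gap}|$ would therefore not lower the exponents. The next theorem shows that the cost also reaches instances that satisfy Slater's condition.

**Theorem 4.5.** Let $0<g\le H/64$ and $K\ge XAH^3/g^2$, and fix any repair rule. Suppose that on every infeasible CMDP an algorithm has
$$\sum_{k\le K}\Delta^k_{\rm opt}\le c\,XAH^4/g^2$$
with probability at least $2/3$. Then there is a CMDP with $b_{\rm gap}=g$ on which, with probability at least $1/3$, it has $\Delta^k_{\rm vio}\ge g/2$ in at least $K/2$ episodes.

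Consider small $g$. An algorithm with regret $\widetilde O((XAH^4)^{1/3}K^{2/3})$ meets the hypothesis for some $K=\widetilde\Omega(XAH^4/g^3)$. An algorithm with regret $\widetilde O((XAH^6)^{1/5}K^{4/5})$ meets it for some $K=\widetilde\Omega(XAH^6/(Hg)^{5/2})$. These match the leading terms of Corollary 4.2, including their dependence on $b_{\rm gap}$. Appendix E proves both theorems.

## 5 Conclusion

We determined the cost of Uniform-PAC learning in CMDPs that may be infeasible. The optimal exponent is 3 with one constraint. With several constraints, the target of the regularized Lagrange function has exponent 5, which is the best among norm penalties. A nearby minimal relaxation restores exponent 3, which is the best among all repair rules.

**Limitation and Future Work.** Our results count episodes, and we report no experiments. `UOpt-SR` solves convex programs and treats the expectations in (2) as exact. Whether a single-loop policy gradient method can attain the same bounds is open. We have not optimized the dependence on $N$ and $\theta$, or the lower-order terms. We also do not know whether the logarithm in Theorem 3.2 is necessary.

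## A Related Work

**Online CMDP Algorithms.** Strong regret bounds are known for optimistic linear programming (Efroni et al., 2020) and for policy optimization (Müller et al., 2024; Stradi et al., 2024). Recent last-iterate bounds have order $\varepsilon^{-7}$ (Zuo et al., 2026) and $\varepsilon^{-6}$ (Tran et al., 2026). Liu et al. (2026) study sample complexity at a fixed accuracy, and Stradi et al. (2025) dispense with strict feasibility. All of these works compare against a feasible policy. The exponent 2 under promised feasibility is what one expects from combining Efroni et al. (2020) with Dann et al. (2017), and we include it as a baseline.

**Infeasible Problems.** Augmented Lagrangian methods are known to solve the closest feasible version of a given convex program (Chiche and Gilbert, 2016; Dai and Zhang, 2023). Ding et al. (2024) optimize a policy jointly with a relaxation that carries a fixed cost, and analyze the optimization error. Gangrade et al. (2024) test feasibility from bandit feedback. We know of no earlier minimax regret or Uniform-PAC bounds for learning the repaired optimum of a CMDP.

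**Bandits with Priorities.** An infeasible CMDP with one constraint is a lexicographic problem. Hüyük and Tekin (2019) prove $\widetilde O(K^{2/3})$ priority-based regret for lexicographic bandits without prior information. Sinha et al. (2021) prove $K^{2/3}$ upper and lower bounds when the threshold is a fraction of the unknown best mean. Theorem 4.4(a) uses the same mechanism of costly information, which is also familiar from partial monitoring (Bartók et al., 2014). To our knowledge, the sharp bounds for MDPs, the exponent 5, the smoothed repair and the cost on Slater instances are new.

**Sources of Techniques.**

- Stabilizing a selection by averaging and integration by parts is the idea behind the Steiner point (Przesławski and Yost, 1989; Bubeck et al., 2020). That point lies in the relative interior of a convex body, whereas we need a maximal point.
- Exploration with inverse-count bonuses follows Ménard et al. (2021). The factor $N\wedge X$ appears in Wu et al. (2021).
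- Discarding rare transitions to obtain multiplicative accuracy is used by Qiao et al. (2022), among others.
- Mixing in a small amount of exploration is standard in conservative learning (Li et al., 2023).
- Our count bound comes from Dann et al. (2017), and the layout of our hard MDP from Domingues et al. (2021).

## B Proofs of Lemmas 2.2 and 3.1

*Proof of Lemma 2.2.* Put $s(\pi)=(b-J(\pi))_+$ and $s^\star=b-b_{\rm LS}$. Minimizing each coordinate of $\lambda$ gives
$$\min_{\lambda\ge0}L_\tau(\pi,\lambda)=J^0(\pi)+\tau\mathcal H(\pi)-\frac{\|s(\pi)\|_2^2}{2\tau}.$$
Since $b-s(\pi)\in\mathcal T$, the projection inequality gives $\|s(\pi)\|_2^2\ge\|s^\star\|_2^2+\|s(\pi)-s^\star\|_2^2$. A policy attaining $J^\star_{\rm LS}$ has $0\le s(\pi)\le s^\star$. Comparing $\pi^\star_\tau$ with that policy yields
$$J^0(\pi^\star_\tau)+\tau H\ln A\ge J^\star_{\rm LS}+\frac{\|s(\pi^\star_\tau)-s^\star\|_2^2}{2\tau}.$$
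This proves the first claim. It also gives $\|s(\pi^\star_\tau)-s^\star\|_2^2\le2\tau H(1+\tau\ln A)$. The second claim follows because $b_{\rm LS}-J(\pi)\le s(\pi)-s^\star$. ∎

*Proof of Lemma 3.1.* Let $v$ and $v'$ be the projections of $b$ onto $\xi$-close sets $\mathcal T$ and $\mathcal T'$. Since $v'-\xi\mathbf 1\in\mathcal T$ and $v-\xi\mathbf 1\in\mathcal T'$,
$$\langle b-v,\ v'-\xi\mathbf 1-v\rangle\le0,\qquad\langle b-v',\ v-\xi\mathbf 1-v'\rangle\le0 .$$
Adding them gives $\|v-v'\|_2^2\le\xi(\|b-v\|_1+\|b-v'\|_1)\le2NH\xi$. ∎

## C Proof of Theorem 3.2

Norms and distances in this section are Euclidean. We use three standard facts about a closed convex set $\mathcal T$.

- The maps $\operatorname{Proj}_{\mathcal T}$ and $\mathrm{Id}-\operatorname{Proj}_{\mathcal T}$ are 1-Lipschitz.
- The map $\operatorname{Proj}_{\mathcal T}$ is constant on the segment from a point to its projection.
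- The gradient of $\frac12\operatorname{dist}^2(z,\mathcal T)$ is $z-\operatorname{Proj}_{\mathcal T}(z)$.

### C.1 Convergence and Maximality

If $D=0$, then $z_j=b$ for all $j$, and claims 1 and 2 hold. Assume $D>0$. Put
$$v_j=\operatorname{Proj}_{\mathcal T}(z_j),\qquad \nu_j=2^{j-1}(z_j-v_j),\qquad \bar z_j=\tfrac12(z_j+v_j).$$
The midpoint $\bar z_j$ projects to $v_j$, and $\nu_j=2^j(\bar z_j-v_j)$. By (2), $\|z_{j+1}-\bar z_j\|\le\frac12\sigma_j\sqrt N$. Applying the two 1-Lipschitz maps to $z_{j+1}$ and $\bar z_j$ gives
$$\|v_{j+1}-v_j\|\le\frac{\theta D}{12\cdot2^j},\qquad\|\nu_{j+1}-\nu_j\|\le\frac{\theta D}{12\sqrt N\,j^2}.$$
Thus $v_j\to v_\infty\in\mathcal T$ and $\nu_j\to\nu_\infty$, with $\|\nu_j-\nu_1\|\le\theta D/(6\sqrt N)$ for all $j$.

We have $\|\nu_1\|=\operatorname{dist}(z_1,\mathcal T)\le\frac43D$, so $\|\nu_j\|\le\frac32D$. Hence
$$\operatorname{dist}(z_j,\mathcal T)\le3D\,2^{-j},\qquad\|z_j-v_\infty\|\le4D\,2^{-j}. \tag{5}$$
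In particular, the limit exists and $R_\theta(\mathcal T)=v_\infty$.

Since $v_1\le b$, we have $\nu_1\ge\frac{\theta D}{3\sqrt N}\mathbf 1$. Every coordinate of $\nu_\infty$ is therefore at least $\frac{\theta D}{6\sqrt N}>0$. For each $v\in\mathcal T$, the inequality $\langle\nu_j,v-v_j\rangle\le0$ passes to the limit. So $v_\infty$ maximizes a linear function with strictly positive coefficients over $\mathcal T$, and is maximal. This proves claim 1.

Claim 2 follows from
$$\|v_\infty-\mathrm{LS}(\mathcal T)\|\le\|v_\infty-v_1\|+\|z_1-b\|\le\frac{\theta D}{12}+\frac{\theta D}{3}.$$

### C.2 Stability

Let $\mathcal T$ and $\mathcal T'$ be $\xi$-close, with $\xi>0$. Mark the quantities of $\mathcal T'$ with primes, and put $\zeta=\sqrt N\xi$. The two distance functions differ by at most $\zeta$ everywhere, so $|D-D'|\le\zeta$. Without loss of generality, $D\ge D'$.

If $D\le\zeta$, claim 2 places both repairs within $2\zeta$ of $b$, and claim 3 follows. Otherwise, let $m=\lceil\log_2(D/\zeta)\rceil\ge1$. Fix $1\le j<m$, so that $\zeta\le2^{-j}D$.

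Consider $f=\frac12\operatorname{dist}^2(\cdot,\mathcal T')-\frac12\operatorname{dist}^2(\cdot,\mathcal T)$. It satisfies
$$\nabla f=\operatorname{Proj}_{\mathcal T}-\operatorname{Proj}_{\mathcal T'},\qquad|f(z)|\le\zeta\big(\operatorname{dist}(z,\mathcal T)+\zeta\big).$$
Gaussian integration by parts gives $\mathbb E\nabla f(z_j+\sigma_jG)=\sigma_j^{-1}\mathbb E[f(z_j+\sigma_jG)G]$. Apply Cauchy–Schwarz in each unit direction, and then use (5):
$$\|\mathbb E\nabla f(z_j+\sigma_jG)\|\le\frac{\big(\mathbb Ef(z_j+\sigma_jG)^2\big)^{1/2}}{\sigma_j}\le\frac{\zeta\,(3D2^{-j}+\sigma_j\sqrt N+\zeta)}{\sigma_j}\le\frac{5\zeta D2^{-j}}{\sigma_j}=\frac{30Nj^2\zeta}{\theta}.$$

By (2),
$$z_{j+1}-z'_{j+1}=\tfrac12(z_j-z'_j)+\tfrac12\mathbb E\big[\operatorname{Proj}_{\mathcal T'}(z_j+\sigma_jG)-\operatorname{Proj}_{\mathcal T'}(z'_j+\sigma'_jG)\big]+\tfrac12\mathbb E\nabla f(z_j+\sigma_jG).$$
Since $\sqrt N|\sigma_j-\sigma'_j|\le\zeta$, we obtain
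$$\|z_{j+1}-z'_{j+1}\|\le\|z_j-z'_j\|+16Nj^2\zeta/\theta .$$
The errors of successive steps thus add without being amplified.

Starting from $\|z_1-z'_1\|\le\zeta$, we get $\|z_m-z'_m\|\le\zeta+6Nm^3\zeta/\theta$. By (5), each of $z_m$ and $z'_m$ is within $4\zeta$ of its limit. Therefore
$$\|R_\theta(\mathcal T)-R_\theta(\mathcal T')\|\le15Nm^3\zeta/\theta .$$
Finally, $0\in\mathcal T$ gives $D\le\sqrt NH$. Hence $m\le1+\log_2(H/\xi)\le2\ln(e^3+H/\xi)$, which yields the stated $\omega$. Differentiation shows that this $\omega$ is strictly increasing. ∎

## D Proofs for Theorem 4.1

Let $w^\pi_h(x,a)$ be the true occupancy measure. Write $P_hf$ and $\mathbb V_hf$ for the mean and variance of $f$ under $P_h(\cdot\mid x,a)$. For $\lambda$ in the probability simplex on $[N]$, let $V^\lambda_h$ be the optimal value function of the true unconstrained MDP with reward $\sum_n\lambda^nr^n$. We omit $k$ when it is fixed.

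Occupancy measures under $P$ or $\check P$ are exactly the nonnegative solutions of the corresponding flow equations. Indeed, induction on $h$ shows that normalizing a solution gives a policy with that occupancy measure. The sets of value vectors are therefore polytopes in $[0,H]^N$, and Step 5 gives $\check w^{k,\pi^k}=\check w$.

### D.1 The Good Event

**Lemma D.1.** With probability at least $1-\delta$, the following hold for all $k,h,x,a$.

1. $\check P_h(y\mid x,a)\le(1+1/H)P_h(y\mid x,a)$ for all $y$. Hence $\check w^\pi\le e\,w^\pi$ for every $\pi$.
2. $|(\check P_h-P_h)f|\le\sqrt{2d\,u_h\mathbb V_hf}+7XH^2u_h$. This holds with $d=X$ for every $f$ with values in $[0,H]$, and with $d=N\wedge X$ for every $f=V^\lambda_{h+1}$.
3. $t^k_h(x,a)\ge\frac12\sum_{i<k}w^{\pi^i}_h(x,a)-\ln(2XAH/\delta)$.

*Proof.* Draw the successive transitions from each $(h,x,a)$ in advance, as an i.i.d. sequence. Let $\widehat P$ be the empirical law of the first $t\ge1$ of them. For a fixed $f$ with values in $[0,M]$, Bernstein's inequality gives
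$$|(\widehat P-P)f|\le\sqrt{2z\,\mathbb Vf/t}+Mz/t$$
with probability at least $1-2e^{-z}$. We apply it to two families:

- the $X$ state indicators, with $z=\ell(t)$;
- the functions $V^\lambda_{h+1}$ with $t\lambda\in\mathbb Z^N$, with $z=N\ell(t)$.

The second family has at most $(t+1)^{N-1}\le e^{(N-1)\ell(t)}$ members. The total failure probability is thus at most $XAH\sum_{t\ge1}2(X+1)e^{-\ell(t)}\le\delta/2$.

If $u=1$, then $\check P=0$ and items 1 and 2 are immediate. Assume therefore that $u=\ell(t)/t$. Item 1 follows from
$$\widehat P(y)\le P(y)+\sqrt{2P(y)u}+u\le(1+1/H)P(y)+2Hu .$$

For any $f$ with values in $[0,H]$, centering and Cauchy–Schwarz give
$$|(\widehat P-P)f|\le\sum_y\big(\sqrt{2P(y)u}+u\big)|f(y)-Pf|\le\sqrt{2Xu\,\mathbb Vf}+XHu .$$

Now suppose $N\le X$. Every $\lambda$ is within $\ell_1$-distance $N/t$ of a grid point $\lambda'$. Hence
$$\|V^\lambda-V^{\lambda'}\|_\infty\le H(1\wedge N/t)\le H\min\{Nu,\sqrt{Nu}\}.$$
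Standard deviation is 1-Lipschitz in the supremum norm. The bound at $\lambda'$ therefore gives
$$|(\widehat P-P)V^\lambda|\le\sqrt{2Nu}\,\big(\sqrt{\mathbb VV^\lambda}+H\sqrt{Nu}\big)+3NHu\le\sqrt{2Nu\,\mathbb VV^\lambda}+5XHu .$$
Trimming changes $\widehat Pf$ by at most $2XH^2u$. This proves item 2.

For item 3, a Bernoulli variable $Z$ with mean $p$ has $\mathbb Ee^{-Z}\le e^{-p/2}$. So $\exp\big(\frac12\sum_{i<k}w^{\pi^i}_h(x,a)-t^k_h(x,a)\big)$ is a supermartingale starting at $1$. Ville's inequality and a union bound show that item 3 fails with probability at most $\delta/2$. ∎

The rest of this appendix works on this event.

### D.2 Estimation Bounds

**Lemma D.2.** In every episode:

1. $|\check J^n(\pi)-J^n(\pi)|\le\phi_X(U(\pi))$ for all $\pi$ and all $n=0,\dots,N$.
2. $\check{\mathcal T}$ and $\mathcal T$ are $\xi_k$-close, and $|\check b_{\rm gap}-b_{\rm gap}|\le\xi_k$.

*Proof.* Fix $\pi$. Let $V$ be either the true value function of $\pi$ for a reward $r=r^n$, or $V^\lambda$ for the reward $r=\sum_n\lambda^nr^n$. In both cases $0\le V_h\le H$, $V_{H+1}=0$ and $V_h\ge\pi_hP_hV_{h+1}$, where $\pi_h$ averages over actions. By Jensen's inequality,
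$$\pi_h\mathbb V_hV_{h+1}\le\pi_hP_hV_{h+1}^2-(\pi_hP_hV_{h+1})^2\le\big(\pi_hP_hV^2_{h+1}-V_h^2\big)+2H\big(V_h-\pi_hP_hV_{h+1}\big).$$
Both brackets telescope under $w^\pi$. Thus $\langle w^\pi,\mathbb VV\rangle\le2HV_1(x_1)-V_1(x_1)^2\le H^2$.

Lemma D.1 and Cauchy–Schwarz now give
$$|\langle\check w^\pi,(P-\check P)V\rangle|\le\sqrt{2edH^2U(\pi)}+7XH^2U(\pi)\le\phi_d(U(\pi)), \tag{6}$$
with $d=X$ in the first case and $d=N\wedge X$ in the second. Telescoping under $\check w^\pi$ also gives
$$V_1(x_1)-\langle\check w^\pi,r\rangle=\langle\check w^\pi,V-r-PV\rangle+\langle\check w^\pi,(P-\check P)V\rangle. \tag{7}$$
If $V$ is the value function of $\pi$, the first term on the right vanishes. This proves item 1.

If $V=V^\lambda$, that term is nonnegative for every $\pi$, and it vanishes for a greedy $\pi$. Since the scout maximizes $U$, equations (6) and (7) imply
$$\Big|\max_\pi\langle\lambda,\check J(\pi)\rangle-\max_\pi\langle\lambda,J(\pi)\rangle\Big|\le\xi_k\qquad\text{for every }\lambda\text{ in the simplex}.$$
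For any $\pi$, the minimax theorem on the polytope of value vectors then gives
$$\max_{\pi'}\min_n\big(\check J^n(\pi')-J^n(\pi)\big)=\min_\lambda\max_{\pi'}\langle\lambda,\check J(\pi')-J(\pi)\rangle\ge-\xi_k .$$
So some $\pi'$ has $\check J(\pi')\ge J(\pi)-\xi_k\mathbf 1$. The same holds with $J$ and $\check J$ exchanged. Both parts of item 2 follow. ∎

### D.3 Optimality Gap and Constraint Violation

Write $U_k=U^k(\pi^k)$.

**Lemma D.3.** In every episode, $\Delta^k_{\rm opt}\vee\Delta^k_{\rm vio}\le3\mu_k+3\phi_X(U_k)$.

*Proof.* We first show that $\|R(\check{\mathcal T})-b_R\|_\infty\le\mu_k$. If $\check b_{\rm gap}\ge\xi_k$, both models are feasible by Lemma D.2, and both repairs equal $b$. Otherwise, the claim follows from the modulus and from the fact that repairs lie in $[0,H]^N$. Hence
$$b_R-2\mu_k\mathbf 1\le b_k\le b_R .$$

By Lemma D.2, a policy attaining $J^\star_R$ qualifies in Step 3 and has objective at least $J^\star_R$. Therefore
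$$\check J^0(\pi_{\rm pl})\ge J^\star_R-\phi_X(U(\pi_{\rm pl})),\qquad\check J^n(\pi_{\rm pl})\ge b^n_R-2\mu_k-\phi_X(U(\pi_{\rm pl}))\quad(n\in[N]).$$
Since $\rho_k\le\frac12$, linearity gives $U(\pi_{\rm pl})\le2U_k$. Thus $\phi_X(U(\pi_{\rm pl}))\le2\phi_X(U_k)$.

Finally, for $n=0,\dots,N$,
$$J^n(\pi^k)\ge\check J^n(\pi^k)-\phi_X(U_k)\ge\check J^n(\pi_{\rm pl})-\rho_kH-\phi_X(U_k).$$
Combining these bounds with $\rho_kH\le\mu_k/2$ proves the lemma. ∎

### D.4 Counting Uncertain Episodes

**Lemma D.4.** For all $\gamma>0$, at most $\widetilde O(XAH/\gamma)$ episodes have $U_k\ge\gamma$.

*Proof.* Let $S$ be any set of $m\ge1$ episodes, and fix $(h,x,a)$. For $k\in S$, write $w_k=w^{\pi^k}_h(x,a)$ and $W_k=\sum_{i\in S,\,i\le k}w_i\le m$. We claim that
$$u^k_h(x,a)\le\frac{8\ell(m)}{1+W_k}.$$
This is immediate if $1+W_k\le8\ell(m)$. Otherwise, Lemma D.1 gives
$$t^k_h(x,a)\ge\tfrac12(1+W_k)-1-\ln(2XAH/\delta)\ge\tfrac14(1+W_k).$$
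The claim then follows because $\ell(t)/t$ is decreasing and $(1+W_k)/4\le m$.

We also have $\sum_{k\in S}w_k/(1+W_k)\le\ln(1+m)\le\ell(m)$. Using $\check w^\pi\le ew^\pi$ and summing over $(h,x,a)$, we obtain
$$\sum_{k\in S}U_k\le8e\,XAH\,\ell(m)^2 .$$
If $U_k\ge\gamma$ throughout $S$, then $m\gamma\le8eXAH\ell(m)^2$. This forces $m=\widetilde O(XAH/\gamma)$. ∎

### D.5 Proofs of Theorem 4.1, Corollary 4.2 and Remark 4.3

*Proof of Theorem 4.1.* Suppose that episode $k$ is counted by $\mathcal N^\varepsilon$. By Lemma D.3, either $\phi_X(U_k)>\varepsilon/6$ or $\mu_k>\varepsilon/6$.

In the second case, $\omega(\xi_k)>\varepsilon/6$ and $b_{\rm gap}\le\check b^k_{\rm gap}+\xi_k<2\xi_k$. Hence $\xi_k\ge\xi_\varepsilon$. Moreover,
$$U_k\ge\rho_kU^k(\pi_{\rm sc})=\frac{H\wedge\omega(\xi_k)}{2H}\,\phi^{-1}_{N\wedge X}(\xi_k).$$
In both cases, therefore,
$$U_k\ge\min\Big\{\phi_X^{-1}(\varepsilon/6),\ \frac{H\wedge\omega(\xi_\varepsilon)}{2H}\,\phi^{-1}_{N\wedge X}(\xi_\varepsilon)\Big\}.$$
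From (4), $1/\phi_d^{-1}(z)\le36dH^2/z^2+14XH^2/z$. Lemma D.4 now gives the stated bound. The good event does not depend on $\varepsilon$, so the bound holds for all $\varepsilon$ simultaneously. ∎

*Proof of Corollary 4.2.* For the smoothed rule, Theorem 3.2 gives
$$\xi_\varepsilon=\widetilde\Omega(\theta N^{-3/2}\varepsilon_1),\qquad H\wedge\omega(\xi_\varepsilon)\ge\varepsilon_1/6 .$$
For least squares, Lemma 3.1 gives
$$\xi_\varepsilon\ge\varepsilon_2^2/(72NH),\qquad H\wedge\omega(\xi_\varepsilon)\ge\varepsilon_2/6 .$$
Substituting into Theorem 4.1 gives the mistake bounds. The regret bounds follow from (1) and
$$\int_0^\infty(K\wedge C\varepsilon^{-\alpha})\,d\varepsilon=\frac{\alpha}{\alpha-1}C^{1/\alpha}K^{1-1/\alpha}\qquad(\alpha>1). \tag{8}$$
Here the range $\varepsilon<1/K$ contributes at most $1$, and the range $\varepsilon>1$ contributes at most $H\mathcal N^1$. ∎

*Proof of Remark 4.3.* In the first variant, $b_k=b_R$, so Lemma D.3 holds with $\mu_k=0$.

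In the second variant, Lemma D.3 remains valid whenever $\mu_k\le\varepsilon/6$, because then $\rho_k=0$. Every other episode has $U_k\ge\frac12\phi^{-1}_{N\wedge X}(\xi_\varepsilon)$. Lemma D.4 completes both arguments. ∎

## E Proofs for Theorems 4.4 and 4.5

### E.1 The Hard Instances

Let $B=\lfloor H/3\rfloor\ge H/4$. Let $Y$ be the largest power of two with $2Y+4\le X$, so that $Y\ge X/12$. The states are:

- the initial state $x_1$ and a waiting state;
- three absorbing states $x_\circ$, $x_+$ and $x_-$;
- a complete binary tree with $Y$ leaves.

Any remaining states are unreachable.

**Transitions.** At $x_1$, action 1 leads to $x_\circ$. We call this choice the *default*. All other actions lead to the waiting state. There, action 1 stays in place at steps $h\le B$, and every other choice of step and action leads to the root of the tree. Inside the tree, action 1 moves left and the other actions move right.

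A *probe* is a reachable triple consisting of a step, a leaf and an action. There are $I=BYA$ probes, and $XAH/48\le I\le XAH$. Every episode that does not take the default uses exactly one probe.

Fix $\kappa\in(0,\frac14]$. In instance $M_0$, every probe leads to $x_+$ or $x_-$ with equal probability. Instance $M_i$, for $i\in[I]$, differs only at probe $i$, which leads to $x_+$ with probability $\frac12+\kappa$.

**Rewards.** Rewards are paid only during the last $B$ steps. By then the agent is in an absorbing state, because $B+3+\log_2Y\le H-B+1$. The objective reward is $1$ at $x_\circ$ and $0$ elsewhere.

Given $s,s'\in[0,\frac14]^N$, the vector of constraint rewards is $\frac12\mathbf 1-s$ at $x_\circ$, and $\frac12\mathbf 1-s'\pm\frac14\mathbf 1$ at $x_\pm$. The thresholds are $b=\frac B2\mathbf 1$.

Call $(b-J(\pi))/B$ the *deficit* of $\pi$. The default has deficit $s$, and an ordinary probe has deficit $s'$. The special probe of $M_i$ has deficit $s''=s'-\frac\kappa2\mathbf 1$. If $p(\pi)$ is the probability that $\pi$ probes, then $J^0(\pi)=B(1-p(\pi))$.

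Write $p_k=p(\pi^k)$. We will choose $s,s'$ and $\Gamma>0$ so that
$$\Delta^k_{\rm opt}=Bp_k\ \text{ in }M_0,\qquad\Delta^k_{\rm vio}\ge\Gamma(1-4p_k)\ \text{ in every }M_i. \tag{9}$$

**Lemma E.1 (Any rule).** Take $s=s'=\beta\mathbf 1$ with $\kappa/4\le\beta\le1/4$. Then (9) holds with $\Gamma=B\kappa/4$ for every repair rule.

*Proof.* In $M_0$, all policies have deficit $\beta\mathbf 1$. The repair is unique and every policy meets it, so $J^\star_R=B$.

In $M_i$, the special probe is best on every constraint. The unique repair is therefore $b-B(\beta-\kappa/2)_+\mathbf 1\ge b-B(\beta-\kappa/4)\mathbf 1$. The deficit of $\pi^k$ is at least $(\beta-p_k\kappa/2)\mathbf 1$. Hence $\Delta^k_{\rm vio}\ge\frac{B\kappa}4(1-2p_k)$. ∎

**Lemma E.2 (Norm rules).** Let $N\ge2$, and let $R$ be a norm rule for $\psi$. For all sufficiently small $\kappa$, there are $s,s'$ for which (9) holds with $\Gamma=c_\psi B\sqrt\kappa$. If $\psi$ is $\ell_1$ or $\ell_\infty$, one can take $\Gamma=c_\psi B$.

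*Proof.* By Alexandrov's theorem, a convex function on $\mathbb R^N$ has a second-order expansion at almost every point. We can therefore fix $s\in(0,\frac18)^N$, $\nu=\nabla\psi(s)$ and $C\ge1$ such that, for all small $y$,
$$0\le\psi(s+y)-\psi(s)-\langle\nu,y\rangle\le C\|y\|_\infty^2. \tag{10}$$
Monotonicity gives $\nu\ge0$, and homogeneity gives $\langle\nu,s\rangle=\psi(s)>0$. After rescaling $\psi$, we may assume that $\langle\nu,\mathbf 1\rangle=1$.

Since $N\ge2$, there is a vector $q\perp\nu$ with $\|q\|_\infty=1$ and $q^{n_0}=1$ for some $n_0$. Set
$$\gamma=\sqrt{\kappa/(32C)},\qquad s'=s-\gamma q+\tfrac\kappa4\mathbf 1,\qquad\text{so that}\qquad s''=s-\gamma q-\tfrac\kappa4\mathbf 1 .$$
For small $\kappa$, we have $\kappa/4\le\gamma$ and $s/2\le s',s''\le\frac14\mathbf 1$. Inequality (10) then applies to every deficit.

All deficits are positive. Hence every value vector lies in $\mathcal T$, and every repair is a value vector. It follows that $b_R=J(\pi_R)$ for some policy $\pi_R$ whose deficit has the least $\psi$-norm among all policies.

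Suppose a policy uses ordinary probes with probability $p'$ and the special probe with probability $p''$. Its deficit is $s+y$, where
$$y=-(p'+p'')\gamma q+(p'-p'')\tfrac\kappa4\mathbf 1,\qquad\psi(s+y)\ge\psi(s)+(p'-p'')\tfrac\kappa4. \tag{11}$$
In $M_0$ we have $p''=0$, so (11) forces $\pi_R$ to take the default. Thus $J^\star_R=B$, which gives the first part of (9).

In $M_i$, inequality (10) gives
$$\psi(s'')\le\psi(s)-\kappa/4+4C\gamma^2=\psi(s)-\kappa/8 .$$
By (11), $\pi_R$ must then have $p''-p'\ge\frac12$, and hence $y^{n_0}\le-\gamma/2$. The played policy has $y^{n_0}\ge-2p_k\gamma$. Therefore
$$\Delta^k_{\rm vio}\ge B(\gamma/2-2p_k\gamma),$$
which is the second part of (9) with $\Gamma=B\gamma/2$.

The $\ell_1$ and $\ell_\infty$ norms are affine near any positive $s$ with distinct coordinates. For such $s$, we have $\psi(s'')=\psi(s)-\kappa/4$ even when $\gamma$ is a small constant independent of $\kappa$. The same argument then applies with that constant $\gamma$. ∎

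### E.2 The Cost of Finding the Special Probe

**Lemma E.3.** Let $m=I/(32\kappa^2)$ and $\mathcal E=\{\sum_{k\le K}p_k\le m\}$. For every algorithm, some $i\in[I]$ satisfies $\mathbb P_i(\mathcal E)\ge\mathbb P_0(\mathcal E)-\frac14$, where $\mathbb P_i$ is the law of the run in $M_i$.

*Proof.* Modify the algorithm so that it takes the default from the first episode $k$ in which $\sum_{j\le k}p_j$ would exceed $m$. In every instance, $\mathcal E$ has the same probability as the event that no such switch occurs by episode $K$.

The modified algorithm makes at most $m$ probes in expectation. Under $M_0$, some probe $i$ is therefore used at most $m/I$ times in expectation.

The divergence between Bernoulli laws with means $\frac12$ and $\frac12+\kappa$ is $-\frac12\ln(1-4\kappa^2)\le4\kappa^2$. By the chain rule, the divergence between the modified $K$-episode runs in $M_0$ and $M_i$ is at most $4\kappa^2m/I=\frac18$. Pinsker's inequality bounds their total variation distance by $\frac14$. ∎

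### E.3 Proof of Theorem 4.4

Assume (9) and $K\ge16m$. By Lemma E.3, either $\mathbb P_0(\mathcal E^c)\ge\frac38$, or $\mathbb P_i(\mathcal E)\ge\frac38$ for some $i$.

- On $\mathcal E^c$ in $M_0$, we have $\sum_{k\le K}\Delta^k_{\rm opt}>Bm$.
- On $\mathcal E$ in $M_i$, we have $\sum_{k\le K}\Delta^k_{\rm vio}\ge\Gamma(K-4m)\ge\Gamma K/2$.

Hence some instance has $\mathrm{Reg}^K\ge\min\{Bm,\Gamma K/2\}$ with probability at least $\frac38$. We choose the parameters as follows.

| Case | Instances | $\kappa$ | $m$ | $\Gamma K$ |
|---|---|---|---|---|
| (a) | Lemma E.1, $\beta=\frac14$ | $(I/K)^{1/3}$ | $I^{1/3}K^{2/3}/32$ | $BI^{1/3}K^{2/3}/4$ |
| (b) | Lemma E.2 | $(I/K)^{2/5}$ | $I^{1/5}K^{4/5}/32$ | $c_\psi BI^{1/5}K^{4/5}$ |
| (c) | Lemma E.2, affine case | $(I/(2K))^{1/2}$ | $K/16$ | $c_\psi BK$ |

For large $K$, each $\kappa$ is small enough and $K\ge16m$. Since $B\ge H/4$ and $I\ge XAH/48$, the three regret bounds follow.

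Now suppose that $F(\varepsilon)\le C\varepsilon^{-\alpha}$ for all $\varepsilon\le\varepsilon_0$, where $\alpha\in\{3,5\}$. By (1) and (8), on every instance, with probability at least $\frac23$,
$$\mathrm{Reg}^K\le\tfrac32C^{1/\alpha}K^{1-1/\alpha}+HF(\varepsilon_0).$$
Since $\frac23+\frac38>1$, this bound must be at least the regret lower bound. Letting $K\to\infty$ gives $C\ge cXAH^4$ in case (a) with $\alpha=3$. It gives $C\ge c_\psi XAH^6$ in case (b) with $\alpha=5$.

In case (c), a finite $F$ would give $\mathrm{Reg}^K\le\varepsilon K+HF(\varepsilon)$ for each $\varepsilon\in(0,1]$. For small $\varepsilon$ and large $K$, this contradicts the linear lower bound. ∎

### E.4 Proof of Theorem 4.5

Use Lemma E.1 with $\kappa=4g/B\le\frac14$ and $\beta=\kappa/4$. Then $M_0$ is infeasible, every $M_i$ has $b_{\rm gap}=g$, and $\Gamma=g$.

Here $m=IB^2/(512g^2)$. Thus $16m\le K$, and $Bm\ge cXAH^4/g^2$ for a suitable absolute constant $c$. The hypothesis applied to $M_0$ gives $\mathbb P_0(\mathcal E)\ge\frac23$. By Lemma E.3, some $i$ has $\mathbb P_i(\mathcal E)\ge\frac5{12}$.

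On $\mathcal E$, at most $8m\le K/2$ of the first $K$ episodes have $p_k>\frac18$. By (9), each of the others has $\Delta^k_{\rm vio}\ge g/2$ in $M_i$. ∎
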